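# Metric Error Bounds for I.I.D. Samples Transfer to Phi-mixing Sequences at Any Mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalization bounds for dependent samples are usually proved for one learning machine at a time, under conditions on the function set and on the mixing rate. This paper shows that for φ-mixing sequences neither kind of condition is needed. If any procedure estimates any quantity, in any separable metric space, to within $r$ from $m$ i.i.d. observations, then the quantity can be estimated to within $3r$ from $m^{1+o(1)}$ observations of a φ-mixing sequence, however slowly the coefficients decrease. Every such problem therefore has the same minimax exponent as in the i.i.d. case. We deduce bounds on the uniform estimation of risks, on the sample error, and on the excess risk of arbitrary learning machines. The results cannot be obtained by simulating an i.i.d. sample, which may take order $m^2$ observations.

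## 1. Introduction

The generalization performance of a learning machine is measured by the number of examples it needs to reach a given error. For i.i.d. examples this number is understood in many problems, through the work of Vapnik [16], Cucker and Smale [3] and others. Nobel and Dembo [13] and Karandikar and Vidyasagar [10] showed that uniform convergence survives under β-mixing. Zou and Li [19] bounded the rate of uniform convergence and the sample error for φ-mixing sequences in terms of covering numbers. Their motivation was that proofs resting on independence are fragile. It is natural to ask whether the conclusions are fragile too.

The standard general answer is the blocking method [1, 17]. If $m$ observations are taken $k$ steps apart, their law is within $m\phi(k)$ of the i.i.d. law. This costs $m^{1+1/c}$ observations when $\phi(k)=k^{-c}$, and exponentially many when $\phi(k)$ decreases like $1/\ln k$.

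Sharper results use the form of the statistic. Peligrad [14] treated sums without a mixing rate. Samson [15] obtained concentration when $\sum_k\sqrt{\phi(k)}<\infty$, and Mohri and Rostamizadeh [11] treated stable machines. Deb and Mukherjee [4], Ziemann et al. [18] and Brock and Nagler [2] obtained i.i.d.-type rates for empirical risk minimization under conditions on the function set. These are the closest results we know of, and none of them applies to an arbitrary procedure.

In this paper we prove that every i.i.d. error bound stated in a metric survives under φ-mixing with almost no increase in sample size. For each $\gamma>0$ there is $\delta>0$ such that the single condition $\phi(k)\le\delta$ allows $O(km^{1+\gamma})$ dependent observations to replace $m$ independent ones. The new procedure runs the old one on all subsamples and combines the answers by a fixed voting rule.

In Section 2 we give notation and tools. In Section 3 we construct the voting rule. In Section 4 we apply it to estimation and learning, and show that the result fails for general decision problems. In Section 5 we compare it with earlier work.

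## 2. Preliminaries

Let $(z_i)_{i\ge1}$ take values in a standard Borel space $\mathcal Z$, and let every $z_i$ have the same unknown distribution $P$. Stationary sequences are a special case.

**Definition 1.** The φ-mixing coefficients are
$$\phi(k)=\sup|\Pr(B\mid A)-\Pr(B)|,$$
where the supremum is over $l\ge1$, $A\in\sigma(z_1,\dots,z_l)$ with $\Pr(A)>0$, and $B\in\sigma(z_i:i\ge l+k)$. The sequence is φ-mixing if $\phi(k)\to0$.

The subsequence $z_k,z_{2k},\dots$ has first coefficient at most $\phi(k)$. We may therefore work with a condition on $\phi(1)$, and return to general sequences in Corollary 1.

The distance between two laws means the largest difference between the probabilities they give to an event. We write $[n]=\{1,\dots,n\}$. Let $\mathcal I$ be the set of ordered $m$-tuples of distinct elements of $[n]$, and let $z_I$ be the subsample indexed by $I$.

For a loss function $\ell$, the expected risk of $f$ is $R(f)=\int\ell(f,z)\,dP$. The sample error of $f$ in a function set $Q$ is $R(f)-\inf_QR$.

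We use two tools. The first is Hoeffding's decomposition [6].

**Lemma 1.** Every symmetric $\chi\in L^2(P^j)$ can be written almost surely as $\sum_{U\subset[j]}\chi_{|U|}(z_U)$ with symmetric $\chi_0,\dots,\chi_j$. For an i.i.d. sequence with distribution $P$, the variables $\chi_{|U|}(z_U)$ belonging to distinct index sets $U$ are orthogonal. In particular $\|\chi\|_2^2=\sum_k\binom jk\|\chi_k\|_2^2$.

The second tool concerns functions on $\{-1,0,1\}^N$. Each has a unique expansion
$$\Phi(s)=\sum_{V\cap O=\emptyset}\Phi_{V,O}\prod_{e\in V}s_e^2\prod_{e\in O}s_e.\tag{1}$$

**Lemma 2.** If $s_1,\dots,s_N$ is a martingale difference sequence with values in $\{-1,0,1\}$, then
$$\big(E\,\Phi(s)^2\big)^{1/2}\le\sum_V\Big(\sum_O\Phi_{V,O}^2\Big)^{1/2}.$$

*Proof.* We use induction on $N$, the case $N=0$ being trivial. For $V\subset\{2,\dots,N\}$, let $x_V,y_V,y'_V$ be the vectors with entries $\Phi_{V,O}$, $\Phi_{V,O\cup\{1\}}$, $\Phi_{V\cup\{1\},O}$, where $O\subset\{2,\dots,N\}\setminus V$. Apply the induction hypothesis given $s_1$, and then Minkowski's inequality. Since $Es_1=0$, the left side is at most
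$$\sum_V\big(E|x_V+s_1y_V+s_1^2y'_V|^2\big)^{1/2}\le\sum_V\Big[(|x_V|^2+|y_V|^2)^{1/2}+|y'_V|\Big].$$
This is the stated bound. ∎

## 3. The Bounds of Voting over Subsamples

Any two majorities have a member in common. Our aim in this section is to find a notion of majority among subsamples that has this property and is insensitive to dependence.

**Theorem 1.** For all $\gamma,a>0$ there are $\delta>0$ and $C$ such that the following holds. Whenever $n\ge Cm^{1+\gamma}$, there is a family of subsets of $\mathcal I$, called *winning* sets and depending only on $n,m,\gamma,a$, with these properties.

1. The set $\mathcal I$ is winning, and every superset of a winning set is winning.
2. Any two winning sets intersect.
3. Suppose that $\phi(1)\le\delta$. For every measurable $G\subset\mathcal Z^m$ with $P^m(G)\ge2/3$, the set $\{I:z_I\in G\}$ is winning with probability at least $1-n^{-a}$.

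The proof thins the sample by fair coin tosses, so that every observation keeps expected weight one. Lemma 7 shows that a suitable thinning of a φ-mixing sample looks like a thinning of an i.i.d. sample. Lemma 6 shows that an i.i.d. sample remains typical after two thinnings, even if both are chosen with knowledge of the data. Thus two competing explanations of the same sample can each apply their own thinning, and what is left is typical for both.

**Parameters.** For an integer $t\ge2$ put
$$L=\lceil\log_tn\rceil,\qquad D=\lfloor t^{-1}\ln n\rfloor,\qquad W=2^{L+D},\qquad H=(2^Lt^{2D}n^{1/t})^2,$$
$$K=81^{L+D}(13H)^2,\qquad p=\frac1{60K},\qquad u=\lceil36(a+3)\ln n\rceil.$$
Then $W^4\le K\le C_0n^{\varepsilon(t)}$, where $C_0$ is absolute and $0<\varepsilon(t)\to0$ as $t\to\infty$. Fix $t$ with $(1-2\varepsilon(t))(1+\gamma)\ge1$. If $C$ is large enough, $n\ge Cm^{1+\gamma}$ implies $240Kum\le n$. Hence
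$$pn/4\ge um\ge4,\qquad W^4\le n/240.\tag{2}$$
Finally, put $\delta=\frac13e^{-t(t+a+2)}$.

**Plans.** Starting from $[n]$, split each interval $v$ with $|v|\ge2$ into a right part $v^+$ of length $\lceil|v|/t\rceil$ and a left part $v^-$. Call the intervals that are split *nodes*. Order them so that each node comes after all the nodes inside it. An index belongs to $v^+$ for at most $L$ nodes, and to $v^-$ for at most $t\ln n$ nodes.

A set of nodes is *sparse* if every index belongs to $v^-$ for at most $D$ of its members. A *plan* is a random vector $s=(s_v)$ with entries in $\{-1,0,1\}$ that has sparse support and is a martingale difference sequence in the chosen order. The laws of plans form a compact polytope.

Let $h_v$ equal $1$ on $v^+$, $-1$ on $v^-$ and $0$ elsewhere. Define the weights
$$w_i(s)=\prod_v\big(1+s_vh_v(i)\big).$$
A nonzero $s_v$ deletes one part of $v$ and doubles the weights on the other part. For a plan, $w_i(s)$ is an integer in $[0,W]$ and $Ew_i(s)=1$. Products of weight vectors are taken coordinatewise.

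**Winning sets.** Let $\mathcal A\subset\mathcal I$ and $T\subset[n]$. If $|T|\ge pn/4$, draw $u$ disjoint $m$-tuples from $T$ uniformly at random, and let $\chi_{\mathcal A}(T)$ be the probability that at most $u/2$ of them belong to $\mathcal A$. For smaller $T$, put $\chi_{\mathcal A}(T)=0$. Define the polynomial
$$F_{\mathcal A}(w)=\sum_T\chi_{\mathcal A}(T)\prod_{i\in T}pw_i\prod_{i\notin T}(1-pw_i).$$
For $w\in[0,W^2]^n$, this is $E\chi_{\mathcal A}(T)$ when $T$ contains each $i$ independently with probability $pw_i$. For $w\in[0,W]^n$ put
$$\Psi_{\mathcal A}(w)=\max_{\text{plans }s'}E\Big[F_{\mathcal A}\big(w\,w(s')\big)\,\mathbf 1\Big\{\sum_iw_iw_i(s')\ge\frac n2\Big\}\Big]\in[0,1].$$

**Definition 2.** The set $\mathcal A$ is *winning* if some plan $s$ satisfies $E\Psi_{\mathcal A}(w(s))<1/(8W^2)$.

Property 1 is immediate, because $\chi_{\mathcal I}=0$ and $\chi_{\mathcal A}$ decreases as $\mathcal A$ grows.

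**Lemma 3.** Any two winning sets intersect.

*Proof.* Suppose that $\mathcal A$ and $\mathcal A'$ are disjoint and winning. Run their plans $s,s'$ independently, and put $w=w(s)w(s')$ and $A=\sum_iw_i$. By Definition 2,
$$E\big[(F_{\mathcal A}(w)+F_{\mathcal A'}(w))\mathbf 1\{A\ge n/2\}\big]<\frac1{4W^2}.\tag{3}$$
Disjointness gives $\chi_{\mathcal A}(T)+\chi_{\mathcal A'}(T)\ge1$ whenever $|T|\ge pn/4$. Given $w$, the size $|T|$ has mean $pA$ and variance at most $pA$. If $A\ge n/2$, then $pA\ge8$ by (2), so Chebyshev's inequality gives $F_{\mathcal A}(w)+F_{\mathcal A'}(w)\ge1/2$. Since $EA=n$ and $A\le nW^2$, we have $\Pr(A\ge n/2)\ge1/(2W^2)$. This contradicts (3). ∎

For the rest of the section, fix $G$ with $P^m(G)\ge2/3$, take $\mathcal A=\{I:z_I\in G\}$, and omit the subscript $\mathcal A$. In Lemmas 4 and 6 the sample is i.i.d., and $\|\cdot\|_2$ is the norm over the sample.

**Lemma 4.** Let $w\in\mathbb C^n$ be fixed. Suppose that $A=\sum_iw_i$ is real, $A\ge n/2$, and $\sum_i|w_i|^2\le2Kn$. Then $\|F(w)\|_2\le n^{-a-2}$.

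*Proof.* Fix $j\ge pn/4$. For $|T|=j$, $\chi(T)$ is a symmetric function of $z_T$ with values in $[0,1]$. Hoeffding's inequality for the binomial distribution gives
$$\|\chi(T)\|_2^2\le E\chi(T)\le e^{-u/18}\le n^{-2a-6}.$$
By Lemma 1, the terms of $F(w)$ with $|T|=j$ add up to $F_j=\sum_{|U|\le j}c_U\chi_{|U|}(z_U)$. Here $c_U$ is $\prod_{i\in U}pw_i$ times the coefficient of $\zeta^{j-|U|}$ in
$$\prod_{i\notin U}(1+x_i),\qquad x_i=pw_i(\zeta-1).$$

Let $|\zeta|=1$, and put $y_i=2\operatorname{Re}x_i+|x_i|^2$. Then $|1+x_i|^2=1+y_i\le e^{y_i}$ and $y_i\ge-1$. Since $2\operatorname{Re}(\zeta-1)=-|\zeta-1|^2$ and $p\sum_i|w_i|^2\le n/30$,
$$\sum_{i=1}^ny_i=|\zeta-1|^2\Big(p^2\sum_i|w_i|^2-pA\Big)\le0.$$
Thus $\prod_{i\notin U}|1+x_i|^2\le e^{|U|}$. Cauchy's estimate gives $|c_U|^2\le e^{|U|}\prod_{i\in U}p^2|w_i|^2$. So $|c_\emptyset|\le1$, and for $1\le k\le j$,
$$\sum_{|U|=k}|c_U|^2\le\frac{(epn/30)^k}{k!}\le\Big(\frac{e^2pn}{30k}\Big)^k\le\Big(\frac jk\Big)^k\le\binom jk.$$
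Orthogonality now gives $\|F_j\|_2\le\|\chi(T)\|_2\le n^{-a-3}$. There are at most $n$ values of $j$. ∎

Let $\mathcal E$ consist of two copies of the set of nodes. Call a subset of $\mathcal E$ sparse if it is sparse in each copy. For any index $i$, there are at most $H$ sparse sets all of whose members contain $i$. Indeed, each copy allows at most
$$2^L\sum_{k\le D}\binom{\lfloor t\ln n\rfloor}{k}\le2^Lt^{2D}(1+t^{-2})^{t\ln n}\le\sqrt H$$
choices.

**Lemma 5.** Let $\nu$ be a strictly positive probability vector on $[n]$. To each sparse $U\subset\mathcal E$ one can assign numbers $b_e(U)\ge1$, $e\in U$, so that
$$\sum_i\nu_i\prod_{e\in U:\,i\in e}b_e(U)^2\le13H\quad\text{for every }U,\qquad\sum_{U\text{ sparse}}\ \prod_{e\in U}b_e(U)^{-2}\le2.$$

*Proof.* Let $v_1,\dots,v_j$ be the minimal intervals occurring in $U$. They are disjoint. For each $v_k$ choose one member $e\in U$ with this interval, and set
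$$b_e(U)^2=6H\Big(1+\frac1{j\nu(v_k)}\Big).$$
Set the other numbers equal to $1$. The first sum is then at most $1+12H$.

The set $U$ is the union of the $j$ distinct sparse sets $U_k=\{e\in U:e\supset v_k\}$, and the members of $U_k$ have intersection $v_k$. By the count above, $\sum_{U'}\nu(\bigcap U')\le H$, where $U'$ runs over the nonempty sparse sets. Hence the sets $U$ with $j\ge1$ minimal intervals contribute at most
$$\Big(\frac j{6H}\Big)^j\frac{H^j}{j!}\le(e/6)^j$$
to the second sum. The empty set contributes $1$, and $\sum_{j\ge0}(e/6)^j<2$. ∎

**Lemma 6.** For an i.i.d. sample $z$,
$$E_z\max_{\text{plans }s}E_s\Psi(w(s))\le3W^2n^{-a-1}.$$

*Proof.* For $s\in\mathbb C^{\mathcal E}$ write $w_i(s)=\prod_{e\in\mathcal E}(1+s_eh_e(i))$. For each integer $A\in[n/2,nW^2]$ define
$$\Phi^A(s)=F\Big(w(s)+\frac{A-\sum_iw_i(s)}n\,(1,\dots,1)\Big).$$
The argument of $F$ has sum $A$ and squared norm at most $\sum_i|w_i(s)|^2+nW^4$. Since $W^4\le K$, Lemma 4 gives
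$$\|\Phi^A(s)\|_2\le n^{-a-2}\quad\text{whenever}\quad\sum_i|w_i(s)|^2\le Kn.\tag{4}$$

We first estimate the coefficients (1) of $\Phi^A$. Let $V,O$ be disjoint, with $V\cup O$ sparse. Choose $b_e=b_e(V)$ for $e\in V$ by Lemma 5 with $\nu$ uniform. Then choose $b_e=b_e^V(O)$ for $e\in O$ by Lemma 5 with $\nu_i$ proportional to $\prod_{e\in V:\,i\in e}b_e^2$.

Let $|s_e|=2b_e$ on $V\cup O$, and $s_e=0$ elsewhere. Each index lies in at most $2(L+D)$ members of $V\cup O$, and $1+2b_e\le3b_e$. Therefore
$$\sum_i|w_i(s)|^2\le81^{L+D}(13H)^2n=Kn.$$
By (4), Cauchy's formula and Minkowski's inequality, the coefficient in $\Phi^A$ of a monomial $\prod_{e\in V\cup O}s_e^{\alpha_e}$ has norm at most $n^{-a-2}\prod_e(2b_e)^{-\alpha_e}$.

The coefficient $\Phi^A_{V,O}$ is the sum of these coefficients over exponents that are positive and even on $V$, and odd on $O$. Summing the geometric series gives
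$$\|\Phi^A_{V,O}\|_2\le n^{-a-2}\prod_{e\in V}b_e(V)^{-2}\prod_{e\in O}b^V_e(O)^{-1}.$$
Put $Y_A=\sum_V\big(\sum_O(\Phi^A_{V,O})^2\big)^{1/2}$, where only pairs with $V\cup O$ sparse are included. Jensen's inequality and Lemma 5 give
$$E_zY_A\le2\sqrt2\,n^{-a-2}.\tag{5}$$

Now fix the sample and a plan. Follow each outcome of this plan by a plan that attains the maximum in $\Psi$. Together they form a martingale difference sequence $s$ on $\mathcal E$ with sparse support. The terms of (1) with $V\cup O$ not sparse vanish at $s$, so Lemma 2 gives $E_s|\Phi^A(s)|\le Y_A$.

Also $F(w(s))=\Phi^A(s)$ when $\sum_iw_i(s)=A$. Hence the maximum in the statement is at most $\sum_AY_A$. There are at most $nW^2$ values of $A$, and (5) completes the proof. ∎

By the *record* of a weighted sample we mean the weight vector together with the observations of positive weight.

**Lemma 7.** Suppose that $\phi(1)\le\delta$, and let $\tilde z$ be an i.i.d. sample from $P$. There are random vectors $s$ and $\tilde s$ with the following properties.

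- Given $z$, the vector $s$ is a plan. Given $\tilde z$, the vector $\tilde s$ is a plan.
- The laws of the records of $(w(s),z)$ and $(w(\tilde s),\tilde z)$ are within distance $2n^{-a-1}$.

*Proof.* We first ignore sparseness. We visit the nodes in order, using fresh randomness at each. Let $\sigma_v$ be the record of $(z_i)_{i\in v}$ under the weights produced by the nodes contained in $v$, including $v$ itself. Define $\tilde\sigma_v$ in the same way. For a single index these records have the same law.

At a node $v$, let $J$ be the law of $(\sigma_{v^-},\sigma_{v^+})$, and let $\Pi$ be the product of its two marginals. By induction, $(\tilde\sigma_{v^-},\tilde\sigma_{v^+})$ has law $\Pi$. We *mark* $v$ with probability
$$\frac{d(J-\Pi)_+}{dJ}(\sigma_{v^-},\sigma_{v^+})\ \text{ for }z,\qquad\frac{d(\Pi-J)_+}{d\Pi}(\tilde\sigma_{v^-},\tilde\sigma_{v^+})\ \text{ for }\tilde z.$$
A marked node receives a fair random sign, and an unmarked node receives $0$.

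On the unmarked event, the pair of records has the sub-probability law $J\wedge\Pi$ in both constructions. On the marked event it has the laws $(J-\Pi)_+$ and $(\Pi-J)_+$ respectively. These two measures have the same marginals, because $J$ and $\Pi$ do. Given a nonzero sign, the new record depends on only one member of the pair. So $\sigma_v$ and $\tilde\sigma_v$ have the same law, which completes the induction.

We next bound the chance that the marked nodes are not sparse. Let $\mathcal G_v$ be generated by the observations and the auxiliary randomness inside $v^-$. The record $\sigma_{v^+}$ depends only on the observations and the randomness inside $v^+$. Its conditional laws given $\mathcal G_v$ and given $\sigma_{v^-}$ are therefore both within $\delta$ of its unconditional law, almost surely.

Given $\sigma_{v^-}$, the probability of a mark equals the second of these distances, and so is at most $\delta$. Given $\mathcal G_v$, it is therefore at most $3\delta$. In the construction for $\tilde z$ the two parts of $v$ are independent, and the corresponding probability is at most $\delta$.

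Fix an index $i$. The nodes with $i\in v^-$ are nested, and each lies in the left part of every larger one. By successive conditioning, any given $D+1$ of them are all marked with probability at most $(3\delta)^{D+1}$. In either construction, sparseness thus fails with probability at most
$$n\,2^{t\ln n}(3\delta)^{D+1}\le n^{-a-1}.$$

Finally, replace all entries by $0$ from the first mark that violates sparseness onward. This decision does not use the sign at the current node. The resulting vectors are therefore plans given the sample. Each record has been changed with probability at most $n^{-a-1}$. ∎

*Proof of Theorem 1.* Only property 3 remains. The value $\Psi(w)$ lies in $[0,1]$ and depends on the weights and the sample only through the record, because indices of weight zero are never selected. For the plan of Lemma 7, Lemmas 6 and 7 therefore give
$$E_zE_s\Psi(w(s))\le(3W^2+2)n^{-a-1}.$$
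By Markov's inequality and (2), the probability that $E_s\Psi(w(s))\ge1/(8W^2)$ is at most $40W^4n^{-a-1}\le n^{-a}$. ∎

## 4. The Bounds of Estimation Error and Sample Error

We now apply the voting rule to learning machines. In Theorems 2–4, the numbers $\gamma,a,\delta,C$ are those of Theorem 1, $n\ge Cm^{1+\gamma}$, and $\phi(1)\le\delta$.

**Theorem 2.** Let $(\Theta,d)$ be a separable metric space, and let $g:\mathcal Z^m\to\Theta$ be measurable. There is a rule that selects a tuple $\hat I\in\mathcal I$ from the sample, with the following property. For every $P$, $\theta\in\Theta$ and $r\ge0$,
$$P^m\{d(g,\theta)\le r\}\ge\frac23\quad\Longrightarrow\quad\Pr\{d(g(z_{\hat I}),\theta)\le3r\}\ge1-n^{-a}.$$
The rule does not depend on $\theta$, $r$ or the law of the sequence.

*Proof.* Let $r_I$ be the least radius for which
$$\mathcal B_I=\{I':d(g(z_{I'}),g(z_I))\le r_I\}$$
is winning. Let $\hat I$ minimize $r_I$, with ties broken in a fixed order.

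With probability at least $1-n^{-a}$, the set $\mathcal A=\{I:d(g(z_I),\theta)\le r\}$ is winning. It is then nonempty, and property 1 gives $r_I\le2r$ for every $I\in\mathcal A$. Hence $r_{\hat I}\le2r$. By property 2, $\mathcal B_{\hat I}$ meets $\mathcal A$, and the triangle inequality gives the result. ∎

For real numbers $(g_I)_{I\in\mathcal I}$, let $\operatorname{med}_Ig_I$ be the least $c$ such that $\{I:g_I\le c\}$ is winning. It is one of the numbers $g_I$. By properties 1 and 2, every winning set $\mathcal A$ satisfies
$$\min_{I\in\mathcal A}g_I\le\operatorname{med}_Ig_I\le\max_{I\in\mathcal A}g_I.\tag{6}$$

**Theorem 3.** Let $\rho(S,f)$ be any estimate of $R(f)$, $f\in Q$, from a sample $S\in\mathcal Z^m$. It may be the empirical risk, for example. Suppose that
$$P^m\Big\{\sup_{f\in Q}|\rho(S,f)-R(f)|\le\epsilon\Big\}\ge\frac23.$$
Put $\hat R(f)=\operatorname{med}_I\rho(z_I,f)$. Then, with probability at least $1-n^{-a}$,
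$$\sup_{f\in Q}|\hat R(f)-R(f)|\le\epsilon,$$
and every minimizer of $\hat R$ over $Q$ has sample error at most $2\epsilon$.

*Proof.* Apply Theorem 1 to the event in the hypothesis. Then use (6) for every $f$, with this one winning set. For a minimizer $\hat f$ and any $f\in Q$,
$$R(\hat f)\le\hat R(\hat f)+\epsilon\le\hat R(f)+\epsilon\le R(f)+2\epsilon.\qquad∎$$

The next theorem needs no uniform convergence. Let $z=(x,y)$, let predictions lie in $Y\subset\mathbb R$, and let $0\le\ell(\hat y,y)\le M$. Assume either that $Y$ has two points, or that $Y$ is an interval and $\ell$ is convex in $\hat y$. This covers binary classification and bounded least squares regression. Let $R^*=E\inf_{\hat y}E[\ell(\hat y,y)\mid x]$ be the Bayes risk.

**Theorem 4.** Let $S\mapsto f_S$ be any learning machine on $m$ examples, with $f_S(x)$ jointly measurable. Put $\hat f(x)=\operatorname{med}_If_{z_I}(x)$. Then
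$$E\,R(\hat f)-R^*\le3\big(E_{S\sim P^m}R(f_S)-R^*\big)+Mn^{-a}.$$

*Proof.* Let $\Delta(x,\hat y)\in[0,M]$ be the conditional excess risk of predicting $\hat y$ at $x$, and put $\bar\Delta(x)=E_S\Delta(x,f_S(x))$. Fix $x$. By Markov's inequality, the set $G=\{S:\Delta(x,f_S(x))\le3\bar\Delta(x)\}$ satisfies $P^m(G)\ge2/3$.

By Theorem 1 and (6), with probability at least $1-n^{-a}$ the value $\hat f(x)$ lies between two predictions made from samples in $G$. The assumption on $Y$ and $\ell$ then gives $\Delta(x,\hat f(x))\le3\bar\Delta(x)$. Take expectations and integrate over $x$. ∎

**Corollary 1.** Let $\bar\phi(k)\to0$ arbitrarily slowly, and let $a>0$. For sequences with $\phi\le\bar\phi$, the conclusions of Theorems 2–4 can be attained from $m^{1+o(1)}$ observations, with $m^{-a}$ in place of $n^{-a}$. The sample size depends only on $m$, $a$ and $\bar\phi$.

*Proof.* For each $\gamma$, choose $k$ with $\bar\phi(k)\le\delta$ and keep every $k$-th observation. This uses $k\lceil Cm^{1+\gamma}\rceil$ observations, where $k$ and $C$ do not depend on $m$. Now minimize over $\gamma$. ∎

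**Remark 1.** Suppose that a parameter $\theta(P)\in\Theta$ can be estimated with error $O(m^{-\beta})$ and confidence $2/3$ from i.i.d. samples, uniformly over a family of distributions. By Corollary 1, $N$ observations with $\phi\le\bar\phi$ give error $N^{-\beta+o(1)}$. Since i.i.d. sequences satisfy $\phi\le\bar\phi$, the two minimax exponents are equal. This applies, for example, to densities in the supremum norm, covariance operators in the operator norm, distributions in a Wasserstein distance, and supports in the Hausdorff distance.

Theorem 2 uses the triangle inequality to pass from pairwise agreement to a single answer. The last theorem shows that some such structure is necessary.

**Theorem 5.** Let $m\ge8$, $k\ge1$ and $n\le mk/2$. There is a finite family of stationary sequences, indexed by $\theta$, with $\phi(1)\le8k/m$ and $\phi(k+1)=0$, and there are sets $G_\theta\subset\mathcal Z^m$, such that:

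- $P_\theta^m(G_\theta)\ge0.99$ for every $\theta$, where $P_\theta$ is the marginal distribution;
- no procedure using $n$ observations outputs a point of $G_\theta$ with probability at least $1/5$ for every $\theta$.

*Proof.* Let $\xi_i$, $i\in\mathbb Z$, be independent and uniform on $[N]$. Independently, call each $i$ special with probability $8/m$. Put $\eta_i=(\xi_i,\Lambda_i)$, where $\Lambda_i=\{\xi_{i-1},\dots,\xi_{i-k}\}$ if $i$ is special and $\Lambda_i=\emptyset$ otherwise.

Clearly $\phi(k+1)=0$. If none of $l+1,\dots,l+k$ is special, then $(\eta_i)_{i>l}$ uses no variable from time $l$ or earlier. Thus $\phi(1)\le8k/m$.

Let $\mathcal U$ be the finite set of values of $\eta_i$. Say that two values *clash* if their first coordinates agree, or if the first coordinate of one belongs to the second coordinate of the other. For an injection $\theta:\mathcal U\to[N']$, put $z_i=\theta(\eta_i)$. Let $G_\theta$ consist of the images of $m$-tuples without a clash. Then $P_\theta^m(G_\theta)\ge1-m^2(k+1)/N$.

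Choose $\theta$ uniformly at random. Except with probability $n^2/N$, the values $\xi_1,\dots,\xi_n$ are distinct. On this event the observations are uniformly random distinct labels, independent of the set of special indices. An output that contains an unobserved label succeeds with probability at most $|\mathcal U|/(N'-n)$.

Otherwise a successful output must name $m$ distinct indices in $[n]$. At least $m/2-1\ge m/4$ of them follow another named index within $k$ steps. None of these may be special, which has probability at most $(1-8/m)^{m/4}\le e^{-2}<1/5$. Taking first $N$ and then $N'$ large completes the proof. ∎

## 5. Final Remarks

**Remark 2.** Take $k=\lfloor\delta m/8\rfloor$ in Theorem 5. Under the hypothesis of Theorem 1, producing an $m$-tuple whose law is within $1/2$ of $P^m$ can then require order $m^2$ observations. So no refinement of blocking that simulates an i.i.d. sample can give Theorems 2–4.

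**Remark 3.** Theorem 3 corresponds to the two main bounds of Zou and Li [19], with $\hat R$ in place of the empirical risk. It accepts any i.i.d. bound, whether based on covering numbers or on some other measure of capacity. Theorems 2 and 4 differ from [2, 4, 11, 18] in placing no condition on the machine or the function set. Those papers analyze specific algorithms, allow other mixing conditions, and can give sharper factors in their own settings. Our rule examines all subsamples and is not computationally efficient. We have not determined the best factor $m^{o(1)}$.

**Remark 4.** Several ingredients have earlier sources. The selection step in Theorem 2 is the median device of Nemirovsky and Yudin [12], in the metric form of Hsu and Sabato [7], with ordinary majorities replaced by winning sets. Intersecting families as generalized majorities appear in Garcia-Molina and Barbara [5]. Covering a dependent sample evenly by independent subsamples is the idea of Janson [8], for a fixed dependency graph. The weights are multiplicative cascades as in [9], and the marks come from maximal coupling as in [1]. To our knowledge, Theorem 1 and Lemmas 6 and 7 are new.
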